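# Linear Plus Ordered Objectives in Spanning Tree Problems: Which Penalty Shapes Are Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dell'Amico and Maffioli showed that a spanning tree minimizing a linear function plus a cumulative function of a second weighting can be found in polynomial time. A cumulative function multiplies the sorted weights of the tree by a monotone sequence of penalties. We study how far monotonicity can be relaxed. With the weights sorted from the heaviest, the problem remains polynomial if the penalties rise, fall and rise again. If they fall, rise and fall again, it has no polynomial algorithm unless FPT = W[1], even on series-parallel graphs and even if the rise is a single step. Under the Exponential Time Hypothesis it cannot be solved in time $\ell^{o(\log \ell/\log\log \ell)}$ on inputs of length $\ell$. Assuming FPT ≠ W[1], this classifies every fixed pattern of rises and falls. For matroids given by an independence oracle, the same classification holds unconditionally.

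## 1 Foreword

Two objectives which are easy to optimize separately may become hard when they are added. Dell'Amico and Maffioli [4] examined this phenomenon for spanning trees, combining a linear objective with each of fourteen non-linear ones. Most of their positive results come from guessing one edge or vertex. The exception is their Theorem 6.1, on the cumulative function of Fischetti, Laporte and Martello [7], which uses weighted matroid intersection.

That theorem depends on a freedom left to the optimizer, who assigns the penalties to the edges. A minimizer gives the smallest penalty to the heaviest edge, so the penalties are monotone in the rank. Many familiar criteria, such as a trimmed sum or a combination of quantiles, attach a prescribed penalty to each rank and are not monotone. We call them all *ordered* functions, and we ask for which patterns of rises and falls in the penalties the theorem survives.

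Ordered functions on matroids, without a linear term, are studied in [16]. If the penalties are non-negative, a minimum spanning tree is then optimal whatever their pattern. With a linear term, Bertsimas and Sim [1] handle the penalties $(1,\ldots,1,0,\ldots,0)$ by enumerating a threshold, and related methods with several thresholds appear in [2, 3, 14]. Exact enumeration is polynomial when the number of distinct penalties is fixed, whereas a fixed pattern allows all penalties to be distinct. To our knowledge, no superpolynomial lower bound was known for any fixed pattern.

Our main result is such a bound. Unless FPT = W[1], one ascent in an otherwise non-increasing sequence of non-negative penalties rules out a polynomial algorithm. A matching algorithm covers every pattern to which the bound does not apply. We do not prove NP-hardness for a fixed pattern, and our instances use numbers written in binary. Thus quasi-polynomial and pseudo-polynomial algorithms are not excluded.

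Section 2 states the problems and results. Section 3 gives the algorithm, and Sections 4 and 5 give the lower bound. An appendix treats general matroids.

## 2 Notation, problems and results

Extending the notation of [4], we write ⟨Ord, Δ, W⟩ for the following problem, where $\Delta\in\{\le,\ge\}$ and $W$ is the set N of non-negative integers or the set Z of all integers.

*Input:*

- a connected graph $G=(V,E)$ with $n+1$ vertices;
- two weightings $w_1,w_2:E\to W$ and penalties $p_1,\ldots,p_n\in W$;
- a rational $\lambda$ with $0<\lambda<1$, and a rational target $\bar f$.

*Output:* YES if some spanning tree $T$ satisfies $\lambda w_1(T)+(1-\lambda)z(T)\ \Delta\ \bar f$; NO otherwise.

Here
$$z(T)=\sum_{k=1}^n p_k\,w_2^{[k]}(T),$$
where $w_2^{[k]}(T)$ is the $k$-th largest $w_2$-weight in $T$. Scaling $w_1$ and $p$ absorbs $\lambda$, so we work with $f=w_1+z$. We write $x^+=\max(x,0)$, $\mathbf 1[\cdot]$ for the indicator of a condition, and $\chi_X$ for the incidence vector of a set $X$.

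Sort the edges as $e_1,\ldots,e_{|E|}$ by non-increasing $w_2$, and put $P(y)=p_1+\cdots+p_y$. Summation by parts gives
$$z(T)=w_2(e_{|E|})P(n)+\sum_{i<|E|}\big(w_2(e_i)-w_2(e_{i+1})\big)\,P\big(|T\cap\{e_1,\ldots,e_i\}|\big). \tag{1}$$

To obtain the *shape* of $p$, scan $k=1,\ldots,n-1$. Write ↑ for each *ascent* $p_k<p_{k+1}$ and ↓ for each *descent* $p_k>p_{k+1}$, then merge consecutive equal arrows. By the rearrangement inequality, Theorem 6.1 of [4] covers minimization with shape ↑ and maximization with shape ↓.

Table 1 lists the results, which hold for both N and Z. A "∗" means polynomial time. A "!" means that there is no polynomial algorithm unless FPT = W[1].

**Table 1: A linear plus an ordered objective**

| Shape of the penalties | ≤ | ≥ |
|---|---|---|
| constant | ∗ | ∗ |
| ↑ | ∗ [4] | ∗ |
| ↓ | ∗ | ∗ [4] |
| ↑↓ or ↓↑ | ∗ | ∗ |
| ↑↓↑ | ∗ | ! |
| ↓↑↓ | ! | ∗ |
| any shape with four or more arrows | ! | ! |

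It suffices to study minimization. Indeed, replace $p_k$ by $C-p_k$ and $w_1$ by $C'-w_1-Cw_2$. This turns $f$ into a constant minus $f$ and reverses every arrow. Large $C$ and $C'$ keep the data non-negative.

Our transformations start from the following problem.

LIST AGREEMENT (LA)

*Input:* positive integers $J,L,q$ and, for $t=1,\ldots,q$, a set $U_t\subseteq\{1,\ldots,J\}$ with a non-empty list of at most $2^L$ assignments $U_t\to\{0,1\}$.

*Output:* YES if one assignment can be chosen from each list so that the chosen assignments agree on their common variables; NO otherwise.

We measure an instance of LA by
$$\nu=J\,2^L(14L)^q .$$
We use two known facts. CLIQUE is W[1]-hard when parameterized by the size of the clique [6]. The Exponential Time Hypothesis (ETH) implies that 3-SAT with $m_0$ clauses cannot be solved in time $2^{o(m_0)}$ [9]. Splitting a formula into groups, as below, is a standard route to quasi-polynomial lower bounds (compare [12]).

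**Lemma 2.1** *LA cannot be solved in time $\nu^{O(1)}$ unless FPT = W[1]. Under ETH it cannot be solved in time $\nu^{o(\log\nu/\log\log\nu)}$.*

*Proof.* To look for a $k$-clique in a graph with $n_0$ vertices, describe each of its $k$ members by $\lceil\log_2 n_0\rceil$ variables. For each pair of members, list the assignments which describe adjacent vertices. Then $q=\binom k2$ and $L=2\lceil\log_2 n_0\rceil$. Since $L^q\le q!\,e^L$, the number $\nu$ is at most a function of $k$ times a fixed power of $n_0$. This proves the first claim.

For the second, split the $m_0$ clauses of a 3-SAT formula into $q=\lceil\sqrt{m_0/\log m_0}\,\rceil$ groups of almost equal size, and list the satisfying assignments of each group. We may take $J\le 3m_0$ and $L=3\lceil m_0/q\rceil$. Then $\log\nu=O(\sqrt{m_0\log m_0})$, so $\log^2\nu/\log\log\nu=O(m_0)$.

In both transformations an empty list gives the answer NO at once. □

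## 3 Penalties with at most one decreasing run

Suppose that the shape does not contain ↓↑↓. Then $p$ consists of three consecutive parts, of lengths $n_1\ge0$, $n_2\ge1$ and $n_3\ge0$. The first and third are non-decreasing and the second is non-increasing.

Cut the sorted list of edges into three consecutive, possibly empty, parts $E^1,E^2,E^3$. A tree *conforms* to this split if it has $n_i$ edges in $E^i$ for each $i$. There are $O(|E|^2)$ splits and every tree conforms to one of them. We may therefore fix a split and optimize over its conforming trees. For these trees $z=z^1+z^2+z^3$, where $z^i$ applies the $i$-th part of $p$ to $T\cap E^i$.

We treat the outer parts with the multigraph of [4, Section 6]. For each index $k$ in the first (resp. third) part of $p$, form a class containing a copy of each $e\in E^1$ (resp. $E^3$), with weight $w_1(e)+p_kw_2(e)$. Given $u\in\mathbb R^{E^2}$, add one copy of each $e\in E^2$, with weight $w_1(e)+u(e)$.

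Let $\Omega(u)$ be the minimum weight of a spanning tree of this multigraph having exactly one edge in each class. Such a tree has $n_2$ edges in $E^2$. Hence these trees are the common bases of a graphic and a partition matroid, and $\Omega$ can be evaluated in polynomial time. If there is no such tree we discard the split. By the rearrangement inequality,
$$\Omega(u)=\min_{T\text{ conforming}}\ \big\{w_1(T)+z^1(T)+z^3(T)+u(T\cap E^2)\big\}. \tag{2}$$

The next lemma rests on the property called L-concavity in [13]. We give a direct argument.

**Lemma 3.1** *If $X\subseteq Y\subseteq E^2$ and $\varepsilon,\varepsilon'\ge0$, then*
$$\Omega(u)+\Omega(u+\varepsilon\chi_X+\varepsilon'\chi_Y)\le\Omega(u+\varepsilon\chi_X)+\Omega(u+\varepsilon'\chi_Y).$$

*Proof.* Let $\mathrm{mst}(x)$ be the weight of a minimum spanning tree of the multigraph under weights $x$. If all weights lie in $[t_0,t_1]$, the greedy algorithm gives
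$$\mathrm{mst}(x)=nt_1-\int_{t_0}^{t_1}\mathrm{rank}\{e:x(e)\le t\}\,dt .$$
Since the rank is submodular, mst is supermodular with respect to componentwise maximum and minimum.

The common base polytope of two matroids is the intersection of their base polytopes (see [8]). Linear programming duality therefore gives
$$\Omega(u)=\max_\xi\Big\{\mathrm{mst}(x_{u,\xi})-\sum_k\xi_k\Big\},$$
where $x_{u,\xi}$ is the weighting above with $\xi_k$ added on class $k$. The expression in braces is supermodular in $(u,\xi)$. Applying this at the maximizers for two vectors $u,u'$ shows that $\Omega$ is supermodular.

Put $v=u+\varepsilon'\chi_Y$ and $\bar Y=E^2\setminus Y$. As $X$ and $\bar Y$ are disjoint,
$$\Omega(v+\varepsilon'\chi_{\bar Y})+\Omega(v+\varepsilon\chi_X)\le\Omega(v+\varepsilon\chi_X+\varepsilon'\chi_{\bar Y})+\Omega(v).$$
Adding $\varepsilon'$ to all coordinates increases $\Omega$ by $n_2\varepsilon'$. Subtracting this amount from both sides gives the claim. □

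**Theorem 3.1** *Problem ⟨Ord, ≤, Z⟩ is solvable in polynomial time when the shape of the penalties does not contain ↓↑↓.*

*Proof.* Let $\bar p_1\ge\cdots\ge\bar p_{n_2}$ be the middle penalties, and let $\bar P$ denote their partial sums. By (1), up to a constant,
$$z^2(T)=\sum_l\delta_l\,\bar P(|T\cap X_l|),$$
where the $X_l$ are the proper initial segments of $E^2$ and $\delta_l\ge0$. Since $\bar P$ is concave, for $y=0,\ldots,n_2$ we have
$$\bar P(y)=\min_{1\le s\le n_2}\{\bar P(s)+(y-s)\bar p_s\}.$$
By (2), the minimum of $f$ over conforming trees is therefore a constant plus the minimum of
$$\Phi(s)=\sum_l\delta_l\big(\bar P(s_l)-s_l\bar p_{s_l}\big)+\Omega\Big(\sum_l\delta_l\bar p_{s_l}\chi_{X_l}\Big)$$
over the vectors $s$ with entries in $\{1,\ldots,n_2\}$. A tree attaining $\Omega$ at a minimizer is optimal.

Decreasing $s_l$ adds a non-negative multiple of $\chi_{X_l}$ to the argument of $\Omega$. The sets $X_l$ are nested, so Lemma 3.1 gives the submodular inequality for $\Phi$ in every pair of coordinates. On a product of chains this implies submodularity [15]. Identify $s$ with the set $\{(l,j):1\le j\le s_l\}$. Then $\Phi$ is a submodular function on an explicitly given family closed under union and intersection, and it can be minimized in polynomial time [8, Chapter 10]. □

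## 4 Functions of nested counts

For the lower bound it is convenient to work with a more flexible objective. Let $H$ be a connected multigraph whose spanning trees have $r$ edges. Each edge has an integer *profit* $\pi(e)$ and a *site* in $\{1,\ldots,m\}$. Let $y_i(T)$ be the number of edges of $T$ whose site is at most $i$. Given tables of functions $g_i:\{0,\ldots,r\}\to\mathbb Z$, put
$$F(T)=\pi(T)+\sum_{i=1}^{m-1}g_i(y_i(T)). \tag{3}$$

**Lemma 4.1** *Let $I\subseteq\{1,\ldots,m-1\}$ be an interval. Suppose that the $g_i$ with $i\in I$ are concave and not all affine, and that the other $g_i$ are convex. Then deciding whether $\max F$ reaches a given value transforms in polynomial time to ⟨Ord, ≤, N⟩ with shape ↓↑↓. If $I=\{i_0\}$ and $g_{i_0}$ changes slope once, the penalties have exactly one ascent.*

*Proof.* Form $G$ by adding $r$ *padding* edges at each site, in such a way that they form a forest whose contraction gives $H$. They may all be pendant. Alternatively, if two parallel edges form a block of $H$, one padding edge may be used to turn this block into a triangle. There are at most $r$ such blocks. A spanning tree of $G$ has $n=(m+1)r$ edges.

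Set $g_0=g_m=0$, and choose an integer $M$ larger than $2|g_i(y)-g_i(y-1)|$ for all $i$ and $y$. Put $\mu_0=(m+1)M$. For $i\ge 1$ put $\mu_i=\mu_{i-1}+M$ if both $i-1$ and $i$ belong to $I$, and $\mu_i=\mu_{i-1}-M$ otherwise. Define
$$p_{ir+y}=\mu_i-g_i(y)+g_i(y-1)\qquad(0\le i\le m,\ 1\le y\le r),$$
$$w_2(e)=m-\mathrm{site}(e).$$
Padding edges have $w_1=0$. An edge $e$ of $H$ has
$$w_1(e)=C-\pi(e)-\sum_{i=\mathrm{site}(e)}^{m-1}\mu_i .$$
We take $C$, of polynomial length, so large that these weights are positive and every optimal tree contains all padding edges.

The trees containing all padding edges correspond to the spanning trees $T$ of $H$. For them (1) gives
$$z=\sum_{i=1}^{m-1}P(ir+y_i(T))=\text{const}+\sum_{i=1}^{m-1}\big(\mu_iy_i(T)-g_i(y_i(T))\big).$$
The terms $\mu_iy_i(T)$ cancel against $w_1$. Thus $f$ equals a known constant minus $F(T)$.

All penalties are positive. The run $p_{ir+1},\ldots,p_{ir+r}$ is non-decreasing for $i\in I$ and non-increasing otherwise. Between two consecutive runs there is an ascent if both indices are in $I$, and a descent otherwise. The claims on the shape follow. □

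## 5 Penalties with a single ascent

We now encode LA in a function (3) with only one concave term. This term fixes the number of tree edges on one side of a cut in the sequence of sites. Each list is represented by a layer of the graph.

The difficulty is that all layers share the one constraint, so a layer can change its own count and let others compensate. We prevent this by giving each layer both priority over the earlier layers and more pieces than they have together. A piece called a lock keeps the growth between layers down to a factor $14L$, although a layer has $2^L$ states.

**States and sites.** Let
$$Q=\Big\{\sum_{i=0}^{L-1}x_i3^i: x_i\in\{0,1\}\Big\},$$
and write $x_i$ for the $i$-th digit of $x\in Q$. If $h$ is the highest digit in which $x,x'\in Q$ differ, then
$$\tfrac12\,3^h<|x-x'|<\tfrac32\,3^h. \tag{4}$$
Repeating entries if necessary, index the $t$-th list as $(\sigma_{t,x})_{x\in Q}$.

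The sites, in increasing order, are
$$B_q,A_q,A'_q,\ \ldots,\ B_1,A_1,A'_1,\quad (1,1),(1,0),\ldots,(J,1),(J,0),\quad C'_1,C_1,\ \ldots,\ C'_q,C_q .$$
The sites $(j,\beta)$ are *central*. Put $i_0=(J,0)$. Sites up to and including $i_0$ are on the *left*, and the others are on the *right*.

For a layer $t$ and parameters $a,b,c\in Q$, the *height* of a site $v$ is
$$h_t(v)=4a\,\mathbf 1[v\le A_t]-8b\,\mathbf 1[v\le B_t]+8c\,\mathbf 1[v\ge C_t].$$
When $a=b=c=x$ it equals $s(v)x$, where $s(B_t)=-4$, $s(A_t)=4$, $s(C_t)=8$, and $s(v)=0$ for $A'_t\le v\le C'_t$. The *value* of an edge of layer $t$ is its profit plus the height $h_t$ of its site. A function of $(a,b,c)$ is *separable* if it is a sum of functions of one parameter each.

**The pieces.** The graph $H$ consists of pieces sharing one common vertex. A spanning tree of $H$ is thus a choice of a spanning tree in each piece. Put
$$D=2J\,6^L,\qquad K_t=4D\,2^L(14L)^{t-1}.$$

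A *switch* $(u,v,\theta)$ of layer $t$, where $s(u)<s(v)$ and $\theta\in\mathbb Z+\frac12$, consists of two parallel edges. One has site $u$ and profit $0$. The other has site $v$ and the integer profit $-(s(v)-s(u))\theta$. When $a=b=c=x$, the edge at $v$ has strictly larger value if $x>\theta$, and strictly smaller value otherwise. For each $x\in Q$, layer $t$ contains:

(i) for each $j\in U_t$, the switches $(B_t,v,x-\frac12)$ and $(v,A_t,x+\frac12)$, where $v=(j,\sigma_{t,x}(j))$;

(ii) $D$ copies of each of the switches $(B_t,C_t,x-\frac12)$ and $(C'_t,A_t,x-\frac12)$.

A *lock* of type $(i,\beta)$, where $0\le i<L$ and $\beta\in\{0,1\}$, is built from the functions
$$\alpha(x)=2x+3^i\,\mathbf 1[x_i=\beta],\qquad \gamma(x)=2x+3^i\,\mathbf 1[x_i\ne\beta].$$
It has two poles joined by $2^{L+1}$ internally disjoint paths of two edges. For each $x\in Q$ there are:

- a *left path*, with an edge at $A'_t$ of profit $\alpha(x)$ and an edge at $A_t$ of profit $\alpha(x)-4x$;
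- a *right path*, with an edge at $C'_t$ of profit $\gamma(x)$ and an edge at $C_t$ of profit $\gamma(x)-8x$.

Layer $t$ contains $6K_t$ locks of each type.

The spanning trees of a lock consist of both edges of one path and one edge of every other path. We say that the lock is *closed on the left* or *on the right* according to the complete path. In any piece, the number of tree edges on the left varies by at most one over all choices of the tree.

Each layer has at most $2^{L+1}(J+D)\le K_1$ switches, and layer $t$ has $12LK_t$ locks. Since $K_t+12LK_t+K_1\le K_{t+1}$, induction gives
$$\#\{\text{pieces of layers }1,\ldots,t-1\}+\#\{\text{switches of layer }t\}\le K_t. \tag{5}$$

**Lemma 5.1** *For a lock of type $(i,\beta)$ there is a separable function $\rho$ such that the largest value of a tree closed on the left, and of one closed on the right, are respectively*
$$\rho+(a-c)-3^i\,\mathbf 1[a_i\ne\beta]\qquad\text{and}\qquad\rho+(c-a)-3^i\,\mathbf 1[c_i=\beta].$$

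*Proof.* Let $x<x'$ belong to $Q$. If $x_i\neq x'_i$, then (4) gives $3^i<2(x'-x)$. Hence in all cases
$$0\le\alpha(x')-\alpha(x)\le4(x'-x),$$
and the same holds for $\gamma$.

The smaller edge value on the left path of index $x$ is $\alpha(x)-4(x-a)^+$. By the inequalities above this is at most $\alpha(a)$, with equality for $x=a$. In the same way, the maximum over the right paths of the smaller edge value is $\gamma(c)$.

Let $\Sigma$ be the sum over all paths of the larger edge value. It is separable, because each path depends only on $a$ or only on $c$. The two required maxima are $\Sigma+\alpha(a)$ and $\Sigma+\gamma(c)$. Take $\rho=\Sigma+a+c+3^i$. □

Given a spanning tree of $H$, we say that layer $t$ is *in state* $x\in Q$ if two conditions hold. Each of its switches $(u,v,\theta)$ uses the edge at $v$ exactly when $x>\theta$, and exactly half of its locks are closed on the left.

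**Lemma 5.2** *Suppose that layer $t$ is in state $x$. Its numbers of tree edges on $\{B_t,A_t,A'_t\}$ and on $\{C'_t,C_t\}$ do not depend on $x$. Its number of tree edges at $(j,\beta)$ is a constant plus $\mathbf 1[j\in U_t\text{ and }\sigma_{t,x}(j)=\beta]$.*

*Proof.* The locks contribute constants, since half are closed on each side. A pair of switches in (ii) uses either $B_t$ and $C'_t$, or $C_t$ and $A_t$, so it contributes one edge to each of the two sets.

The pair in (i) created for $x'$ and $j$ puts
$$\mathbf 1[x\ge x']+\mathbf 1[x\le x']=1+\mathbf 1[x=x']$$
edges at its central site. Its remaining tree edge, if any, is at $B_t$ or $A_t$. Summing over $x'$ and $j$ proves the lemma. □

Consequently $y_{i_0}$ has the same value $k$, with $0<k<r$, on all trees in which every layer is in a state. We call any tree with $y_{i_0}=k$ *balanced*.

**The scores.** Give each piece of layer $t$ a separable, integer *reference value*:

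- $\rho$, for a lock;
- $4a-8b+4(a-\theta)^++8(b-\theta)^+$, for a switch $(B_t,C_t,\theta)$;
- $s(u)a+(s(v)-s(u))(a-\theta)^+$, for any other switch $(u,v,\theta)$.

The *excess* of a piece is the value of its tree edges minus its reference value.

All edges of layers below $t$ have height $h_t=0$. Suppose that every layer above $t$ is in a state. By Lemma 5.2, the heights $h_t$ of their tree edges then add up to $\kappa_t(4a-8b)+8\kappa'_tc$, for constants $\kappa_t,\kappa'_t$. Let $\psi_t(a,b,c)$ be this expression plus all reference values of layer $t$.

Write $H_t$ for the edge set of layer $t$. For an arbitrary spanning tree $T$, define
$$S_t(T)=\max_{a,b,c\in Q}\Big\{\pi(T\cap H_t)+\sum_{e\in T}h_t(\mathrm{site}(e))-\psi_t(a,b,c)\Big\}. \tag{6}$$
The sum of heights is $4a\,y_{A_t}-8b\,y_{B_t}+8c\,(r-y_{C'_t})$, and $\psi_t$ is separable. The maximum therefore splits into three maxima of affine functions. Thus $S_t$ is $\pi(T\cap H_t)$ plus one convex function of each of $y_{A_t}$, $y_{B_t}$ and $y_{C'_t}$.

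**Lemma 5.3** *(a) Let $T$ be balanced, with every layer above $t$ in a state. Then $S_t(T)\le0$, and equality implies that layer $t$ is in a state.*

*(b) For all $x^1,\ldots,x^q\in Q$ there is a balanced tree $T$ such that, for every $t$, layer $t$ is in state $x^t$ and $S_t(T)=0$.*

*Proof.* (a) Fix $a,b,c$. By the choice of $\psi_t$, the expression in braces in (6) is the total excess of the pieces of layer $t$. We bound it by kind of piece. If $a\ne c$, let $h$ be the highest digit in which they differ and put $\omega=3^h$. If $a=c$, put $\omega=0$.

*Locks.* Let $6LK_t+d$ of the $12LK_t$ locks be closed on the left. Compare $T$ with a tree which coincides with it above layer $t$ and has all layers in a state. Both trees are balanced, so the pieces counted in (5) must compensate for $d$. Each compensates by at most one, and hence $|d|\le K_t$.

In Lemma 5.1 the terms $\pm(a-c)$ add up to $2d(a-c)$. If $a\ne c$, each lock of type $(h,c_h)$ also loses $3^h$, on whichever side it is closed. The total excess of the locks is therefore at most
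$$2K_t|a-c|-6K_t\,\omega .$$

*Switches $(B_t,C_t,\theta)$.* The tree edge of such a switch has value at most
$$\max(4a-8b,\ 8c-12\theta)\le 8|a-c|+4a-8b+\big(4(a-\theta)+8(b-\theta)\big)^+ .$$
We have $(\xi+\eta)^+\le\xi^++\eta^+$, with a gap of $\min(|\xi|,|\eta|)$ when $\xi$ and $\eta$ have opposite signs. So the excess is at most $8|a-c|$, and at most $8|a-c|-2$ if $\theta$ lies between $a$ and $b$. When $a\neq b$, this happens for the $D$ switches with $\theta=\max(a,b)-\frac12$. There are $D2^L\le K_t/4$ switches of this kind, and their total excess is at most
$$2K_t|a-c|-2D\,\mathbf 1[a\ne b].$$

*Other switches.* Their values do not depend on $c$, and the reference value is the larger edge value when $b=a$. Only the switches $(B_t,v,\theta)$ with $v$ central depend on $b$, and there are at most $J2^L$ of them. The total excess is at most $8J2^L|a-b|$.

Altogether, the excess is at most
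$$\big(4K_t|a-c|-6K_t\,\omega\big)+\big(8J2^L|a-b|-2D\,\mathbf 1[a\ne b]\big).$$
By (4), the first bracket is negative if $a\ne c$. Since $|a-b|<3^L/2$ and $D=2J6^L$, the second is negative if $a\ne b$. Each bracket is zero otherwise. The total excess is thus negative unless $a=b=c$.

Now let $a=b=c=x$. Every piece has excess at most zero. A switch has excess zero exactly when it uses its better edge. By Lemma 5.1, a lock of type $(i,\beta)$ with excess zero is closed on the left if $x_i=\beta$ and on the right otherwise. Total excess zero therefore puts the layer in state $x$.

(b) In each piece of layer $t$ choose a tree of largest value for $a=b=c=x^t$. Its excess is zero. As just shown, layer $t$ is then in state $x^t$, so the whole tree is balanced. By (6) we have $S_t\ge0$, and part (a) gives equality. □

**Theorem 5.1** *Consider ⟨Ord, ≤, N⟩ on simple series-parallel graphs, with penalties of shape ↓↑↓ having exactly one ascent. This problem has no polynomial algorithm unless FPT = W[1]. Under ETH it has no algorithm running in time $\ell^{o(\log\ell/\log\log\ell)}$, where $\ell$ is the input length.*

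*Proof.* Given an instance of LA, construct $H$ and $S_1,\ldots,S_q$ as above. Let $d_j$ be the number of sets $U_t$ containing $j$. If the layers are in states $x^1,\ldots,x^q$, Lemma 5.2 gives
$$y_{(j,1)}=\eta_j+\#\{t: j\in U_t,\ \sigma_{t,x^t}(j)=1\}.$$
Here $\eta_j$ is a constant, because each earlier pair of central sites holds a constant number of tree edges. Define
$$S_0(T)=\sum_{j=1}^J\big|2(y_{(j,1)}(T)-\eta_j)-d_j\big|,\qquad S_{q+1}(T)=-|y_{i_0}(T)-k| .$$
When all layers are in a state we have $S_0\le\sum_jd_j$, with equality exactly when the selected assignments agree.

Let $\Lambda$ be an integer larger than $2|S_t(T)|$ for all $t$ and $T$, and put
$$F=\sum_{t=0}^{q+1}\Lambda^tS_t .$$
The scores are integers, so maximizing $F$ maximizes $(S_{q+1},S_q,\ldots,S_0)$ lexicographically. By Lemma 5.3(b), every choice of states is realized by a tree with $S_1=\cdots=S_{q+1}=0$. An optimal tree is therefore balanced. Applying Lemma 5.3(a) for $t=q,q-1,\ldots,1$ shows that it has $S_t=0$ and that all its layers are in a state. It follows that $\max F\ge\sum_jd_j$ if and only if LA has answer YES.

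After multiplying the profits of layer $t$ by $\Lambda^t$, the function $F$ has the form (3). All the $g_i$ are convex except $g_{i_0}$, which is concave and changes slope once. Lemma 4.1 gives penalties with exactly one ascent. We use padding edges to turn the switches into triangles. Every block of $G$ is then an edge, a triangle or a $K_{2,2^{L+1}}$, so $G$ is simple and series-parallel.

There are $5q+2J$ sites and, by (5), at most $K_{q+1}=8J\,12^L(14L)^q$ pieces, each with at most $2^{L+2}$ edges. The unscaled profits, the reference values and the scores are bounded by $\nu^{O(1)}$, so we can take $\Lambda=\nu^{O(1)}$. All numbers then have $O(q\log\nu)$ bits, and the instance is constructed in time $\nu^{O(1)}$. Lemma 2.1 completes the proof. □

**Corollary 5.1** *Assume FPT ≠ W[1] and fix a shape. Minimization with that shape is polynomial if and only if the shape does not contain ↓↑↓. Maximization is polynomial if and only if it does not contain ↑↓↑. This holds for both N and Z.*

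*Proof.* Given an instance from Theorem 5.1, add pendant edges whose $w_2$-weight exceeds all others, and pendant edges with $w_2=0$. They account for the first and last ranks of every tree, so their penalties only add a constant to $f$. These penalties can be chosen to extend ↓↑↓ to any shape containing it. The remaining shapes are covered by Theorem 3.1, and maximization follows by the substitution of Section 2. □

## Appendix

We now replace spanning trees by the bases of a matroid on a ground set $E$, given by an independence oracle. Section 3 uses only parallel copies, the greedy algorithm and matroid intersection, so Theorem 3.1 holds with the same proof. Lemma 4.1 also holds, with coloops as padding.

In this model the lower bound needs no complexity assumption. We combine the layers of Section 5 with the classical device of hiding one base in a paving matroid [10], used for weighted problems in [5].

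**Theorem A.1** *Fix a shape containing ↓↑↓. There is a constant $\varepsilon>0$ such that every algorithm for ⟨Ord, ≤, N⟩ on matroids, with penalties of that shape, needs at least $|E|^{\varepsilon\log|E|/\log\log|E|}$ independence queries in the worst case, for infinitely many values of $|E|$. This also holds for randomized algorithms with error probability at most $1/3$.*

*Proof.* As in Corollary 5.1, it suffices to treat ↓↑↓. Take $q=\lceil L/\log_2L\rceil$ lists on disjoint sets of $L+1$ variables, so that $J=q(L+1)$. Each list contains the $2^L$ assignments of even parity. The choices of states correspond to a set $\mathcal C\subseteq\{0,1\}^J$ of $2^{qL}$ words, any two of which differ in at least two places.

Create $2J$ new elements of profit zero, one at each central site. For $\sigma\in\mathcal C$, let $Y_\sigma$ consist of the new elements at the sites $(j,1-\sigma_j)$. Any two of these $J$-sets meet in at most $J-2$ elements. Removing a family with this property from the bases of a uniform matroid of rank $J$ leaves the bases of a matroid [11].

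Let $M_\emptyset$ be obtained by removing all the $Y_\sigma$. For $\tau\in\mathcal C$, let $M_\tau$ be obtained by removing all but $Y_\tau$. Sets of fewer than $J$ elements are independent in each of these matroids. Hence the oracles of $M_\emptyset$ and $M_\tau$ differ only on $Y_\tau$.

Take the direct sum of one of them with the graphic matroid of $H$. Every base has $J$ new elements, all on the left and all of height zero. After increasing $k$ and $r$ by $J$, Lemma 5.3 is unchanged.

Suppose that the layers are in the states describing $\sigma$ and that we add $Y_\sigma$. By Lemma 5.2, each central site then holds a number of elements independent of $\sigma$. Let $\eta_v$ be the resulting value of $y_v$, and replace $S_0$ by
$$S_0=-\sum_{v\text{ central},\ v<i_0}|y_v-\eta_v| .$$
For a base whose layers describe $\sigma$, we have $S_0=0$ exactly when its new elements form $Y_\sigma$. Define $F$ as in Theorem 5.1, with one $\Lambda$ for all the matroids. Then $\max F=0$ for every $M_\tau$, and $\max F<0$ for $M_\emptyset$.

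The functions $g_i$ are concave on the interval of central sites and convex elsewhere. Lemma 4.1 thus gives instances of shape ↓↑↓, with the same weights, penalties and target for all these matroids. Their ground set has size $|E|=2^{\Theta(L)}$.

Run an algorithm on the instance built from $M_\emptyset$. To distinguish it from the instance built from $M_\tau$, the algorithm must, with probability at least $1/3$, query a set whose new elements form $Y_\tau$. A query serves at most one $\tau$. The expected number of queries is therefore at least
$$\tfrac13\,2^{qL}=|E|^{\Omega(\log|E|/\log\log|E|)}. \qquad\square$$
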